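\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MACE}{\mathrm{MACE}}

\title{A Short Proof of the Coverage Error Bound for\\
Feature Fitted Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction intervals for time series should cover at the target rate at most
individual times, as well as in the long run. Huang and Qiu build such intervals
by adding an online correction, driven by delayed feedback, to a fitted quantile
of the forecast error. Their main theorem bounds the mean absolute coverage error
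(MACE), at a suitable learning rate, in terms of the error of the fitted quantile.
Their argument goes through dynamic regret and needs a lower bound on a density,
which the theorem does not assume. We prove the theorem in a few lines by
enclosing the adaptive interval between two non-adaptive ones. The proof uses only
the stated Lipschitz assumption, gives an explicit constant, and improves the
square-root bound to a linear one. Its learning rate is small, which we show to be
unavoidable in general for an almost sure bound. A second short proof, which
expands one square, gives a mean-square bound at every learning rate.
\end{abstract}

\section{Introduction}
Forecasts of traffic, weather and energy demand are more useful when they come
with intervals. Online conformal prediction \cite{aci,pid} supplies these for any
forecaster, widening the interval after a miss and narrowing it after a hit. The
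FFDCI algorithm of Huang and Qiu \cite{hq} applies this correction on top of a
quantile model fitted to the features of a deep forecasting network.

Two guarantees are stated in \cite{hq}. The first concerns \textbf{average
coverage}: the fraction of covered observations tends to $1-\alpha$. It holds
however poor the quantile model is, and bounds of this kind are well understood
\cite{aci,pid,wh}. The second concerns \textbf{coverage at individual times}. It
is the main theorem, being the one that ties coverage to the quality of the
features. For a forecast $j$ steps ahead, deployed for $T$ rounds, it asserts that
some learning rate achieves
\begin{equation}\label{eq:target}
\MACE\le c\sqrt{\sigma+\frac{M(j+1)}{T}},
\end{equation}
where $\sigma$ is the root mean square error of the fitted quantile and $M$ bounds
the forecast errors \cite[Theorem 3.4]{hq}.

The only earlier argument for \eqref{eq:target} that we know is the original one.
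Following \cite{dtaci}, it sets out to show that the correction tracks a moving
optimum. However, the right side of \eqref{eq:target} already pays for the whole
distance between that optimum and zero. As a result, no tracking is needed.

This note makes two contributions.

\textbf{A direct proof.} We prove \eqref{eq:target} with $c=\sqrt L$, where $L$ is
the Lipschitz constant assumed in \cite{hq} (Theorem~\ref{thm:main}). The proof
needs no lemma, and its learning rate does not depend on the unknown $\sigma$.

\textbf{The role of the learning rate.} We bound MACE in mean square at every
learning rate (Theorem~\ref{thm:all}), so that both guarantees are informative for
the same run of the algorithm. We also show that the almost sure form of
\eqref{eq:target} can force a small rate (Proposition~\ref{prop:small}). Neither
result is used to prove Theorem~\ref{thm:main}.

\section{Method}
\subsection{Key idea}
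Let $\Delta_t$ be the true quantile minus the fitted one. A correction equal to
$\Delta_t$ would give coverage exactly $1-\alpha$. The actual correction starts at
zero and moves by at most the learning rate $\gamma$ in each round, so it lies
within $|\Delta_t|+\gamma T$ of $\Delta_t$. The Lipschitz assumption converts this
distance into a coverage error, and the average of $|\Delta_t|$ is at most
$\sigma$.

\subsection{Problem definition}
FFDCI treats each dimension $i$ and prediction step $j$ separately, so we fix both
and drop them from the subscripts. Fix also $\alpha\in(0,1)$. In round
$t=1,\dots,T$ there is a target $y_t$, a point forecast $\hat y_t$, and a fitted
quantile $\hat q_t$ of the error $s_t=|y_t-\hat y_t|$. For $a\in\mathbb R$ let
\[
C_t(a)=[\hat y_t-\hat q_t-a,\ \hat y_t+\hat q_t+a],
\]
taken to be empty when $\hat q_t+a\le0$. These sets increase with $a$. The
algorithm outputs $C_t=C_t(a_t)$, with $a_t$ defined in Section~\ref{sec:update}.

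The conditioning in the coverage probability is left implicit in \cite{hq}. We
allow any $\sigma$-field $\G_t$ for which $\hat q_t$ is measurable. It may contain
the whole observed past or only the current features, and it may be trivial if
$\hat q_t$ is deterministic. Using regular conditional distributions, put
\[
p_t=P(y_t\in C_t\mid\G_t),\qquad F_t(a)=P(y_t\in C_t(a)\mid\G_t).
\]
Let $q_t^*$ be the $(1-\alpha)$-quantile of $s_t$ given $\G_t$, and define
\[
\Delta_t=q_t^*-\hat q_t,\qquad
\sigma=\Big(\frac1T\sum_{t=1}^T\Delta_t^2\Big)^{1/2},\qquad
\MACE=\frac1T\sum_{t=1}^T|p_t-(1-\alpha)|.
\]
The version of MACE with unconditional probabilities $P(y_t\in C_t)$ is at most
$\E[\MACE]$. By Jensen's inequality, our upper bounds therefore hold for that
version too, with $\E\sigma$ in place of $\sigma$.

\subsection{The update during deployment}\label{sec:update}
Write $u_t=\I(y_t\notin C_t)-\alpha$, so that $|u_t|\le1$. For a constant
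$\gamma>0$, the correction is
\[
a_1=\dots=a_{j+1}=0,\qquad a_{t+1}=a_t+\gamma u_{t-j}\quad(t\ge j+1).
\]
With $S_n=u_1+\dots+u_n$, and $S_n=0$ for $n\le0$, this says
\begin{equation}\label{eq:sum}
a_t=\gamma S_{t-j-1}.
\end{equation}
This is the lagged rule described in the text of \cite{hq} and used in its proofs.
The unlagged rule displayed there is the case $j=0$, which we allow.

\subsection{Benefits of the proposed proof}
\textbf{Against the original argument.} The argument in \cite[Appendix D]{hq}
first bounds the iterates by induction. It then bounds the dynamic regret of the
pinball loss by a path length, and the path length by $\sigma$. Next it converts
regret into squared distance, using a lower bound on the density. Its last step
applies the Cauchy--Schwarz inequality and the Lipschitz assumption. Our proof
keeps only these last two tools.

\textbf{Against other tracking analyses.} The coverage error bounds in
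\cite[Theorem 4.2]{aci} and \cite{dtaci} concern immediate feedback, and they rest
on a stationary hidden Markov model and on dynamic regret, respectively. Our proof
needs neither, and the delay requires no separate treatment. Those analyses do
reward a slowly moving optimum, which \eqref{eq:target} does not attempt.

\section{Theoretical Results}
\subsection{Bound of average coverage}
\begin{assumption}\label{as:bounded}
There is $M>0$ such that $s_t\le M$ and $|\hat q_t|\le M$ for all $t$.
\end{assumption}
The corresponding assumption in \cite{hq} asks for bounded fitted quantiles but
displays only the upper bound. The next theorem needs a lower bound too, since
$\hat q_t=-\gamma t$ would make every interval empty.

\begin{theorem}[Coverage guarantee]\label{thm:cov}
Under Assumption~\ref{as:bounded}, for every $\gamma>0$,
\[
\Big|\frac1T\sum_{t=1}^T\I(y_t\in C_t)-(1-\alpha)\Big|
\le\frac{2M}{\gamma T}+\frac{j+1}{T}.
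\]
\end{theorem}
This implies the bound $2\big(\frac{M+\gamma}{\gamma T}+\frac{j+1}{T}\big)$ of
\cite[Theorem 3.2]{hq}. The result is not new: it is a case of Wang and Hyndman's
bound \cite[Corollary 2]{wh}. We include a short proof so that both guarantees of
\cite{hq} are established here.

\subsection{Bound of MACE}
\begin{assumption}\label{as:lip}
Almost surely, each $F_t$ is $L$-Lipschitz.
\end{assumption}
This is Assumption 3.3 of \cite{hq}. It makes $F_t$ the continuous conditional
distribution function of $s_t-\hat q_t$, whose $(1-\alpha)$-quantile is
$\Delta_t$. Hence
\begin{equation}\label{eq:root}
F_t(\Delta_t)=1-\alpha.
\end{equation}

\begin{theorem}[Bound of MACE]\label{thm:main}
Under Assumption~\ref{as:lip}, for every $\gamma>0$, almost surely
\begin{equation}\label{eq:linear}
\MACE\le L(\sigma+\gamma T).
\end{equation}
In particular, for any $M>0$ and $0<\gamma\le M(j+1)/T^2$, almost surely
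\begin{equation}\label{eq:main}
\MACE\le\min\Big\{1,\ L\Big(\sigma+\frac{M(j+1)}{T}\Big)\Big\}
\le\sqrt L\,\sqrt{\sigma+\frac{M(j+1)}{T}}.
\end{equation}
\end{theorem}
This contains \cite[Theorem 3.4]{hq}, since a best learning rate does at least as
well as the ones exhibited. The constant does not depend on $i$, $j$, $T$, $M$ or
$\alpha$, and the data may be arbitrarily dependent.

At the rates in \eqref{eq:main}, Theorem~\ref{thm:cov} gives no information. The
next result treats larger rates. It asks that $\G_t$ determine $a_t$, as it does
when $\G_t$ is the information available to the algorithm in round $t$.

\begin{theorem}[Bound of MACE at every learning rate]\label{thm:all}
Suppose that Assumption~\ref{as:lip} holds and each $a_t$ is $\G_t$-measurable.
Then, for every $\gamma>0$,
\begin{equation}\label{eq:all}
\E[\MACE^2]\le L\big(\E\sigma+\gamma(j+\tfrac12)\big).
\end{equation}
In particular, whenever $0<\gamma\le M/T+\E\sigma/(j+1)$,
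\[
\sqrt{\E[\MACE^2]}\le\sqrt{2L}\,\sqrt{\E\sigma+\frac{M(j+1)}{T}}.
\]
\end{theorem}
For example, suppose that Assumption~\ref{as:bounded} also holds and that
$\E\sigma\le\bar\sigma$ for all $T$, where $\bar\sigma>0$. The fixed rate
$\gamma=\bar\sigma/(j+1)$ then gives both $\E[\MACE]\le\sqrt{2L\bar\sigma}$ for
every $T$ and an average coverage error of order $1/T$.

Appendix~\ref{app:proofs} contains the three proofs, which are independent of one
another.

\section{Conclusion}
The MACE bound for FFDCI follows from the nesting of the intervals and the
Lipschitz assumption. The proof also shows what the bound measures: it reflects
the accuracy of the quantile model, and does not by itself show a benefit from
updating. That benefit appears in Theorem~\ref{thm:cov} and in the removal of bias
(Appendix~\ref{app:discussion}), while Theorem~\ref{thm:all} limits its cost.

\appendix
\section{Related Work}
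\subsection{Average coverage with immediate or delayed feedback}
Gibbs and Cand\`es \cite{aci} obtained long-run coverage by observing that their
iterate is a bounded running sum of coverage errors. The argument was carried over
to quantile tracking in \cite{pid} and to general losses in \cite{geq}. Delayed
feedback is treated in \cite{wh,ding,eb}. Our proof of Theorem~\ref{thm:cov} is a
version of this argument. Ding, Gibbs and Tibshirani \cite{ding} study the same
additive correction of a base forecast, at several levels at once, and show that
asymptotically it does not worsen the quantile loss. Theorem~\ref{thm:all} is a
statement in that spirit for coverage probabilities.

\subsection{Coverage at individual times}
Using a Lipschitz condition to pass from threshold error to coverage error is
standard \cite{dtaci,hq}, and related offline bounds appear in
\cite{kiyani,plassier}. What we add in Theorem~\ref{thm:main} is the observation
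that this step alone yields \eqref{eq:target}. Areces et al.\ \cite{areces} prove
convergence of conditional coverage when the error quantiles are linear in past
data.

The closest result to Theorem~\ref{thm:all} is \cite[Theorem 4.2]{aci}, a
mean-square bound under a Lipschitz condition whose term $L\gamma/2$ matches ours
at $j=0$. Both ingredients of our proof are classical. The first inequality in
\eqref{eq:coco} is co-coercivity in one dimension. Inequality \eqref{eq:square} is
the regret bound of online gradient descent against a fixed point \cite{zink}, in
its delayed form \cite{slow,qk}. Comparing with zero, in place of the moving
optimum, is what removes stationarity and path length from the analysis.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:cov}}
\begin{proof}
The quantity to be bounded is $|S_T|/T$. Let $n$ be the first index in
$\{0,\dots,T\}$ that maximizes $|S_n|$. Since $u_1\ne0$, we have $n\ge1$, and
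$u_n$ has the sign of $S_n$. If $S_n>0$, round $n$ is a miss, so
$a_n\le s_n-\hat q_n\le2M$. If $S_n<0$, it is a hit, so
$a_n\ge s_n-\hat q_n\ge-M$. By \eqref{eq:sum}, $|S_n-a_n/\gamma|\le j+1$. In both
cases $|S_T|\le|S_n|\le2M/\gamma+j+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:sum}, $|a_t|\le\gamma T$. Thus
$C_t(-\gamma T)\subseteq C_t\subseteq C_t(\gamma T)$, and taking conditional
probabilities gives
\[
F_t(-\gamma T)\le p_t\le F_t(\gamma T).
\]
By Assumption~\ref{as:lip}, both ends are within $L(|\Delta_t|+\gamma T)$ of
$F_t(\Delta_t)=1-\alpha$, and hence so is $p_t$. Averaging over $t$ and using
$\frac1T\sum_t|\Delta_t|\le\sigma$ gives \eqref{eq:linear}. Then \eqref{eq:main}
follows because $\MACE\le1$ and $\min\{1,x\}\le\sqrt x$ for $x\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Let $g_t=p_t-(1-\alpha)=-\E[u_t\mid\G_t]$. As $a_t$ is $\G_t$-measurable,
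\eqref{eq:root} gives $g_t=F_t(a_t)-F_t(\Delta_t)$. The function $F_t$ is
nondecreasing and $L$-Lipschitz, and $|g_t|\le1$, so
\begin{equation}\label{eq:coco}
g_t^2\le Lg_t(a_t-\Delta_t)\le Lg_ta_t+L|\Delta_t|.
\end{equation}
Expand $S_T^2=\sum_{r,t}u_ru_t$, and set apart the at most $(2j+1)T$ pairs with
$|r-t|\le j$. By \eqref{eq:sum},
\begin{equation}\label{eq:square}
0\le S_T^2=2\sum_{t}u_tS_{t-j-1}+\sum_{|r-t|\le j}u_ru_t
\le\frac2\gamma\sum_tu_ta_t+(2j+1)T.
\end{equation}
Since $a_t$ is bounded and $\G_t$-measurable, it follows that
\[
\sum_t\E[g_ta_t]=-\sum_t\E[u_ta_t]\le\gamma(j+\tfrac12)T.
\]
Now average \eqref{eq:coco} over $t$ and take expectations. Together with
$\MACE^2\le\frac1T\sum_tg_t^2$ and $\frac1T\sum_t|\Delta_t|\le\sigma$, this gives
\eqref{eq:all}. For the last claim, substitute
$\gamma(j+\frac12)\le\E\sigma+M(j+1)/T$.
\end{proof}

\section{Discussion on MACE}\label{app:discussion}
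\textbf{An almost sure bound can force a small rate.} The following example shows
that no proof can give \eqref{eq:target} almost surely, for all data, at rates
with $\gamma T$ bounded away from zero.

\begin{proposition}\label{prop:small}
Let the $s_t$ be independent and uniform on $[0,1]$, let $\alpha=\hat q_t=1/2$,
and let $\G_t$ be generated by $s_1,\dots,s_{t-j-1}$. Then both assumptions hold
with $M=L=1$, and $\sigma=0$. For every $T\ge4(j+1)$ and $\gamma>0$, with positive
probability,
\[
\MACE\ge\min\Big\{\frac{\gamma T}{16},\ \frac1{64(j+1)}\Big\}.
\]
\end{proposition}
\begin{proof}
Here $q_t^*=\frac12$, and $F_t(a)$ is $\frac12+a$ truncated to $[0,1]$. So
$|p_t-\frac12|=\min\{|a_t|,\frac12\}$. Also $a_{t+1}-a_t=\pm\gamma/2$ for
$t\ge j+1$.

\textbf{Case 1:} $\gamma(j+1)>1/4$. The set $\{j+1,\dots,T\}$ contains at least
$T/4$ disjoint pairs of consecutive indices. Each pair contains a $t$ with
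$|a_t|\ge\gamma/4>1/(16(j+1))$. Hence $\MACE\ge1/(64(j+1))$.

\textbf{Case 2:} $\gamma(j+1)\le1/4$. Work on the event that $s_t>3/4$ for all
$t\le T$, which has positive probability. A decrease $a_{t+1}<a_t$ requires a hit
in round $t-j$, hence $a_{t-j}>1/4$, and then
$a_{t+1}>1/4-\gamma(j+1)/2\ge1/8$. By induction,
$a_t\ge\min\{\gamma(t-j-1)/2,\,1/8\}$ for $t\ge j+1$. For $t>T/2$ this is at least
$\min\{\gamma T,1\}/8$, so $\MACE\ge\min\{\gamma T,1\}/16$.
\end{proof}

For fixed $c$ and $j$ and large $T$, the almost sure form of \eqref{eq:target}
therefore requires $\gamma\le16c\sqrt{j+1}\,T^{-3/2}$ in this example. Inequality
\eqref{eq:linear} reaches this threshold up to a constant factor. Indeed, for
$\gamma\le\sqrt{M(j+1)/L}\;T^{-3/2}$ it gives
\[
\MACE\le\min\{1,L\sigma\}+L\gamma T
\le\sqrt{L\sigma}+\sqrt{LM(j+1)/T},
\]
which implies \eqref{eq:target} with $c=\sqrt{2L}$.

\medskip
\textbf{The update removes a constant bias.} Fix $b\in\mathbb R$ and let $\sigma_b$
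be the root mean square of $\Delta_t-b$. In the proof of Theorem~\ref{thm:all},
replace the right side of \eqref{eq:coco} by $Lg_t(a_t-b)+L|\Delta_t-b|$, and
replace \eqref{eq:square} by
\[
0\le(S_T-b/\gamma)^2\le\frac{b^2}{\gamma^2}+\frac2\gamma\sum_tu_t(a_t-b)+(2j+1)T.
\]
The same averaging gives
\[
\E[\MACE^2]\le L\Big(\E\sigma_b+\frac{b^2}{2\gamma T}+\gamma(j+\tfrac12)\Big).
\]
If the quantile model is wrong only by a constant, the choice $\gamma=T^{-1/2}$
thus sends MACE to zero in mean square, although $\sigma$ stays fixed.

\medskip
\textbf{Steps of the original argument that are avoided.} Besides the extra
density assumption, two steps in \cite[Appendix D]{hq} would need repair. First,
the bound $|a_t|\le M+\gamma$ of its Lemma D.1 can fail under delay. With
$M=\gamma=1$, $\alpha=0.1$, $j=2$ and $\hat q_t=0$, the first three intervals are
empty and $a_6=2.7$. Second, its Step 1 inserts a path length $V$ of order
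$T\sigma$ into a regret bound of order $\sqrt{TV}$. This gives $T\sqrt\sigma$,
whereas the later steps use $T\sigma$. Theorems~\ref{thm:cov} and~\ref{thm:main}
show that the stated conclusions nevertheless hold.

\end{document}
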